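\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}

\title{How Heavy Should the Predictive Tail Be?\\
Expected Improvement under Finite-Variance Noise\\ and Unknown Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heavy-tailed predictive placed on top of the ordinary Gaussian process posterior has been proposed as a cheap defense against outliers in Bayesian optimization. We determine what this defense achieves for expected improvement (EI). We assume a fixed normalized kernel with information gain $\gamma_T$, an objective in its reproducing kernel Hilbert space, and noise of bounded conditional variance, and we take the best posterior mean as the incumbent. For every integrable predictive law that is unbounded above, the expected regret is $O(\gamma_T^{3/2}D_T\sqrt T)$, where $D_T$ is an explicit functional of the tail. It is $\Omega(D_T\sqrt T)$ in the worst case on a two-point domain. Up to powers of $\gamma_T$, tail index $m$ therefore gives regret $T^{\max\{1/m,\,1-1/m\}}$. Only index two gives $\sqrt T$, and every $q$-exponential predictive gives $T^{1-o(1)}$. For $1<m\le2$, adversarial corruptions of unknown total magnitude $C$ add $O(\gamma_TC^m)$. A calibrated incumbent improves the total to $O(\gamma_TT^{1/m}+C^m\log T)$. In the worst case over kernels, no algorithm that meets this uncorrupted bound at all times can improve the corruption term by more than logarithmic factors. The method uses no robust estimator and knows neither the horizon, the norm of the objective, the noise level, nor $C$.
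\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian optimization (BO) usually combines a Gaussian process (GP) surrogate with expected improvement (EI) \cite{jones} or an upper confidence bound (UCB) \cite{srinivas}. The GP mean is linear in the observations. One outlier can therefore make the best region look poor, after which the algorithm has little reason to go back and correct the error.

Provable remedies typically change the estimator or the sampling scheme. Truncation handles heavy-tailed noise when a moment bound is known \cite{chowdhury}. Phased elimination handles a known corruption budget $C$ in GP bandits \cite{bog22}. In linear bandits with sub-Gaussian noise, an unknown budget can be handled by elimination at an additive cost of order $C^2$ \cite{bog21}, or by reweighting the regression \cite{he}. Guarantees for EI itself concern exact observations \cite{bull,vazquez}, a correctly specified GP prior \cite{wang25}, or light-tailed noise with an inflated predictive variance \cite{wangfreitas,tranthe,liluo}.

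Suwandi, Lin, Yin and Zoubir \cite{source} suggest a simpler remedy: keep the GP mean and variance, and replace the Gaussian predictive by a $q$-exponential one. Their experiments are encouraging, but two questions remain. First, can the predictive alone provide robustness? Their bound for $q$-UCB assumes that the predictive tail probabilities are valid, and they leave the analysis of $q$-EI open. Second, how heavy should the tail be? They set polynomial tails aside as unsuitable for regret analysis.

We answer both questions for fixed hyperparameters, objectives in the kernel's reproducing kernel Hilbert space (RKHS), and incumbents computed from the posterior. The predictive alone does provide robustness, and its tail has to be polynomial. Specifically:
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item Under finite-variance noise, we determine the worst-case expected regret of EI for every integrable predictive that is unbounded above, up to a factor $\gamma_T^{3/2}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound uses a two-point domain. Tail index two gives $\sqrt T$, while UCB with any deterministic nondecreasing width incurs $\Omega(T^{2/3})$ (Proposition~\ref{prop:ucb}).
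\item For tail index $m\in(1,2]$, an adversary who sees each query and has an unknown budget $C$ adds only $O(\gamma_TC^m)$ to the regret. With a calibrated incumbent the total is $O(\gamma_TT^{1/m}+C^m\log T)$ (Theorem~\ref{thm:corrupt}).
\item In the worst case over kernels, this trade-off is optimal up to logarithms among all algorithms whose uncorrupted guarantee holds at every time, including those that use robust estimators (Theorem~\ref{thm:frontier}).
\end{itemize}

The closest ideas are the following. EI under a Student-$t_2$ predictive coincides with Scarf's distribution-free bound \cite{scarf}, which Rontsis et al.\ \cite{rontsis} used as an acquisition. The calibrated incumbent is the Pandora's box index of Xie et al.\ \cite{xie} with a decreasing cost. For the $t_2$ predictive it becomes a bonus proportional to the posterior variance. Such bonuses were analyzed for uncorrupted linear bandits with sub-Gaussian noise in \cite{hung,simchi}, and their analysis resembles that of inverse-gap weighting \cite{foster}. To our knowledge, the characterization for arbitrary predictives and the corruption bound for the unweighted GP mean are new.

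Section~\ref{sec:background} gives the model. Section~\ref{sec:method} proves the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} states what remains open.

\section{Background}
\label{sec:background}

\subsection{Bayesian Optimization with Corrupted Observations}

Let $\calX$ be a compact metric space and $k$ a continuous kernel with $k(x,x)=1$ and RKHS $\calH$. The objective satisfies $\|f\|_{\calH}\le B$, so $|f|\le B$. Write $f^*=f(x^*)=\max f$. In round $t$ the algorithm queries $x_t$ and observes
\[
y_t=f(x_t)+\varepsilon_t+c_t .
\]
For a filtration $(\calF_t)$, the query $x_t$ is $\calF_{t-1}$-measurable, the pair $(\varepsilon_t,c_t)$ is $\calF_t$-measurable, and
\begin{equation}
\E[\varepsilon_t\mid\calF_{t-1}]=0,\qquad
\E[\varepsilon_t^2\mid\calF_{t-1}]\le v,\qquad
\sum_{t\le T}|c_t|\le C.
\label{eq:model}
\end{equation}
The corruption $c_t$ may depend on $f$, $x_t$ and $\varepsilon_t$. We take $B,v\ge1$. The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=f^*-f(x_t)$.

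Let $\mu_t$ and $\sigma_t$ be the GP posterior mean and standard deviation given the first $t-1$ observations. We fix the GP noise parameter at one; it need not match the true noise. With $\phi_x=k(x,\cdot)$ and $V_t=I+\sum_{i<t}\phi_{x_i}\otimes\phi_{x_i}$,
\begin{equation}
\mu_t(x)=\Bigl\langle\phi_x,V_t^{-1}\sum_{i<t}y_i\phi_{x_i}\Bigr\rangle,
\qquad
\sigma_t^2(x)=\langle\phi_x,V_t^{-1}\phi_x\rangle .
\label{eq:gp}
\end{equation}
The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ points, with repetitions allowed. Put $w_t=\sigma_t(x_t)$ and $s_t=\max_x\sigma_t(x)$. Then
\begin{equation}
t^{-1/2}\le\sigma_t(x)\le1,\qquad \sum_{t\le T}w_t^2\le3\gamma_T .
\label{eq:basic}
\end{equation}
The first bound follows from $I\preceq V_t\preceq tI$. The second follows from $\sum_t\log(1+w_t^2)\le2\gamma_T$ \cite{srinivas} and $u\log2\le\log(1+u)$ on $[0,1]$.

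\subsection{Predictive Laws}

The predictive at $x$ is the law of $\mu_t(x)+\sigma_t(x)Z$, where $Z$ is a fixed integrable random variable that is unbounded above. It serves only to score candidates, and we never assume that it describes $f$. Define
\[
\psi(z)=\frac{\E(Z-z)_+}{\E Z_+},\qquad z\ge0 .
\]
This function is positive and continuous, and it decreases strictly from $\psi(0)=1$ to zero. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the law of $Z$.

We say that $Z$ has \emph{tail index} $m>1$ if $\psi(z)\asymp(1+z)^{1-m}$. The Student-$t_m$ law is an example. Here $m$ stays fixed, whereas the degrees of freedom of a Student-$t$ process posterior grow with the sample size \cite{shah}. The $q$-exponential predictive of \cite{source} has $Z=\operatorname{sgn}(N)|N|^{2/q}$, with $N$ standard normal and $0<q\le2$. Integrating its tail gives
\begin{equation}
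\Pr\bigl(N>(z+1)^{q/2}\bigr)\lesssim\psi(z)\lesssim e^{-z^q/4}.
\label{eq:qtail}
\end{equation}

\begin{definition}[Tail distortion]
For $T\ge\psi(1)^{-2}$, let $z_T\ge1$ be the unique solution of $z/\psi(z)=\sqrt T$, and set
\[
D_T=\max_{1\le z\le z_T}\ \max\Bigl\{z\psi(z),\ \frac1{z\psi(z)}\Bigr\}\ \ge1 .
\]
\end{definition}

All statements about EI assume $T\ge\psi(1)^{-2}$. For tail index $m$ we have $z_T\asymp T^{1/(2m)}$ and $z\psi(z)\asymp z^{2-m}$ for $z\ge1$. Hence
\begin{equation}
D_T\sqrt T\asymp T^{\max\{1/m,\,1-1/m\}} .
\label{eq:Dm}
\end{equation}

\section{Expected Improvement with a General Predictive}
\label{sec:method}

We bound the error of the GP mean in \S~\ref{sec:surrogate}. We then analyze the acquisition without corruption in \S~\ref{sec:acq} and with corruption in \S~\ref{sec:corrupt}.

\subsection{The Surrogate Error}
\label{sec:surrogate}

Define
\[
S_t=\sum_{i<t}\varepsilon_i\phi_{x_i},\qquad
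Q_t=\langle S_t,V_t^{-1}S_t\rangle,\qquad
\beta=B+\max_{t\le T}\sqrt{Q_t}.
\]

\begin{lemma}[Error of the GP mean]
\label{lem:error}
For all $t\le T$ and $x\in\calX$,
\begin{equation}
|\mu_t(x)-f(x)|\le b_t\,\sigma_t(x),\qquad b_t:=\beta+Cs_t .
\label{eq:error}
\end{equation}
Moreover, $\E\beta^2\lesssim B^2+v\gamma_T$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:gp},
\[
\mu_t(x)-f(x)=\Bigl\langle\phi_x,V_t^{-1}\Bigl(-f+S_t+\sum_{i<t}c_i\phi_{x_i}\Bigr)\Bigr\rangle .
\]
Apply the Cauchy--Schwarz and triangle inequalities in the norm induced by $V_t^{-1}$. In this norm $f$ has length at most $B$, and $\phi_{x_i}$ has length $\sigma_t(x_i)\le s_t$. This gives Eq.~\eqref{eq:error}.

For the moment bound we use the classical recursion of stochastic regression \cite{laiwei}. Since $V_{t+1}\succeq V_t$,
\[
Q_{t+1}\le Q_t+2\varepsilon_tu_t+\varepsilon_t^2w_t^2,
\qquad u_t=\langle\phi_{x_t},V_{t+1}^{-1}S_t\rangle .
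\]
The variable $u_t$ is $\calF_{t-1}$-measurable, and $|u_t|\le w_t\sqrt{Q_t}$. Put $Q^*=\max_{t\le T}Q_t$ and $W=\sum_{t<T}\varepsilon_t^2w_t^2$. Then $\E W\le3v\gamma_T$. Also $\E Q^*<\infty$, because $Q^*\le(\sum_{t<T}|\varepsilon_t|)^2$.

Davis's inequality \cite{davis} states that $\E\max_n|\sum_{t\le n}d_t|\le K\,\E(\sum_td_t^2)^{1/2}$ for martingale differences $d_t$, with an absolute constant $K$. Taking $d_t=\varepsilon_tu_t$ gives
\[
\E Q^*\le2K\,\E\sqrt{Q^*W}+\E W\le\tfrac12\E Q^*+(2K^2+1)\,\E W .
\]
Hence $\E Q^*\lesssim v\gamma_T$.
\end{proof}

The corruption enters Eq.~\eqref{eq:error} through the \emph{current} largest standard deviation $s_t$. An acquisition that keeps reducing $s_t$ therefore dilutes past corruptions without having to identify them.

\subsection{The Acquisition}
\label{sec:acq}

Given an incumbent $M_t$, the expected improvement divided by the constant $\E Z_+$ is
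\begin{equation}
\alpha_t(x)=\sigma_t(x)\,\psi\Bigl(\frac{M_t-\mu_t(x)}{\sigma_t(x)}\Bigr),
\qquad e_t:=\max_x\alpha_t(x).
\label{eq:ei}
\end{equation}

\begin{definition}[Incumbents]
\label{def:inc}
The \emph{mean incumbent} is $M_t=\max_x\mu_t(x)$. The \emph{calibrated incumbent} is the level $M_t\ge\max_x\mu_t(x)$ at which $e_t=t^{-1/2}$.
\end{definition}

The calibrated level exists and is unique. Indeed, Eq.~\eqref{eq:basic} gives $e_t\ge t^{-1/2}$ at the mean incumbent, and $e_t$ decreases continuously and strictly to zero as the level grows. The best observed value, which \cite{source} uses as the incumbent, cannot give robust cumulative regret (Proposition~\ref{prop:outlier}).

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{EI with predictive law $Z$}
\label{alg:ei}
\KwIn{Kernel $k$, law of $Z$, type of incumbent}
\For{$t=1,2,\dots$}{
Compute $\mu_t,\sigma_t$ from Eq.~\eqref{eq:gp} and $M_t$ from Definition~\ref{def:inc}\;
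Query a maximizer $x_t$ of Eq.~\eqref{eq:ei}, breaking ties measurably, and record $y_t$\;
}
\end{algorithm}

For the Student-$t_2$ law, $\E(Z-z)_+=\frac12(\sqrt{z^2+2}-z)$. Algorithm~\ref{alg:ei} then maximizes
\begin{equation}
\mu_t(x)+\sqrt{(M_t-\mu_t(x))^2+2\sigma_t^2(x)} .
\label{eq:t2}
\end{equation}
With the calibrated incumbent, this is the same as maximizing $\mu_t(x)+\sqrt{t/2}\,\sigma_t^2(x)$.

Let $g_t=M_t-\mu_t(x_t)\ge0$, and write $a\wedge b=\min\{a,b\}$. We have $r_t\le2B$, and Eq.~\eqref{eq:error} gives $r_t\le(f^*-M_t)_++g_t+b_tw_t$. Therefore
\begin{equation}
r_t\le2B\Bigl[\bigl(1\wedge(f^*-M_t)_+\bigr)+(1\wedge g_t)+(1\wedge b_tw_t)\Bigr].
\label{eq:split}
\end{equation}
The first term is the cost of underestimating the optimum, and the second is the cost of deliberate exploration. The next lemma bounds both. Part (b) adapts the usual comparison for Gaussian EI \cite{bull,wangfreitas}.

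\begin{lemma}[One round]
\label{lem:round}
For either incumbent and every $t\le T$:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $t^{-1/2}\le e_t\le w_t$;
\item $f^*-M_t\le e_t\,b_t/\psi(b_t)$;
\item $1\wedge g_t\le\sqrt T\,w_t^2\max_{0\le z\le z_T}z\psi(z)\le D_T\sqrt T\,w_t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The lower bound was noted after Definition~\ref{def:inc}. The upper bound follows from $e_t=w_t\psi(g_t/w_t)$.

(b) We may assume $f^*>M_t$. Since $\mu_t(x^*)\le M_t<f^*$, Eq.~\eqref{eq:error} bounds both $M_t-\mu_t(x^*)$ and $f^*-M_t$ by $b_t\sigma_t(x^*)$. The first of these bounds gives $e_t\ge\alpha_t(x^*)\ge\sigma_t(x^*)\psi(b_t)$. Substituting this into the second proves the claim.

(c) Put $z=(1\wedge g_t)/w_t$. Then $w_t\psi(z)\ge e_t\ge T^{-1/2}$. It follows that $z/\psi(z)\le zw_t\sqrt T\le\sqrt T$, so $z\le z_T$. It also follows that $1\wedge g_t=zw_t\le z\psi(z)\sqrt T\,w_t^2$. For the last inequality in (c), note that $z\psi(z)\le1\le D_T$ when $z\le1$.
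\end{proof}

By part (a) and Eq.~\eqref{eq:basic}, we have $\sum_{t\le T}e_t\lesssim A_T$ and $\sum_{t\le T}e_t^2\lesssim A_T'$, where
\begin{equation}
(A_T,A_T')=
\begin{cases}
(\sqrt{\gamma_TT},\ \gamma_T)&\text{for the mean incumbent},\\
(\sqrt T,\ 1+\log T)&\text{for the calibrated incumbent}.
\end{cases}
\label{eq:sums}
\end{equation}

\begin{theorem}[Regret for every predictive]
\label{thm:upper}
Under Eq.~\eqref{eq:model} with $C=0$, Algorithm~\ref{alg:ei} satisfies
\[
\E R_T\lesssim B\,(B^2+v\gamma_T)\,D_TA_T .
\]
For fixed $B$ and $v$, this is $O(\gamma_T^{3/2}D_T\sqrt T)$ with the mean incumbent and $O(\gamma_TD_T\sqrt T)$ with the calibrated one.
\end{theorem}

\begin{proof}
Here $b_t=\beta\ge1$. We claim that
\[
1\wedge(f^*-M_t)_+\le D_T\beta^2e_t .
\]
If $\beta\le z_T$, this follows from Lemma~\ref{lem:round}(b), because $\beta/\psi(\beta)\le D_T\beta^2$. If $\beta>z_T$, then
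\[
1\le\frac{\beta^2}{z_T^2}=\frac{\beta^2}{z_T\psi(z_T)\sqrt T}\le D_T\beta^2e_t .
\]
Next, $2\beta w_t\le\beta^2e_t+w_t^2/e_t\le\beta^2e_t+\sqrt T\,w_t^2$. Inserting these bounds and Lemma~\ref{lem:round}(c) into Eq.~\eqref{eq:split} gives
\[
r_t\le3BD_T\bigl(\beta^2e_t+\sqrt T\,w_t^2\bigr).
\]
Summing yields $R_T\lesssim BD_T(\beta^2A_T+\gamma_T\sqrt T)$. Now take expectations, using Lemma~\ref{lem:error} and $\gamma_T\ge\frac12\log2$.
\end{proof}

\subsection{Unknown Corruption}
\label{sec:corrupt}

Bounding $s_t$ by one in Eq.~\eqref{eq:error} would multiply $\sqrt T$ by a power of $C$. To obtain an additive cost, we show that a polynomial tail forces $s_t^m\lesssim Be_t$, except in rounds that the bound already pays for.

\begin{theorem}[Regret under corruption]
\label{thm:corrupt}
Let $Z$ have tail index $m\in(1,2]$. On every sample path,
\begin{equation}
R_T\lesssim B\bigl(\beta^mA_T+\gamma_TT^{1/m}+BC^mA_T'\bigr).
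\label{eq:pathwise}
\end{equation}
Consequently, under Eq.~\eqref{eq:model} with fixed $B$ and $v$,
\[
\E R_T=
\begin{cases}
O\bigl(\gamma_T^{(m+1)/2}\sqrt T+\gamma_TT^{1/m}+\gamma_TC^m\bigr)&\text{for the mean incumbent},\\
O\bigl(\gamma_TT^{1/m}+C^m\log T\bigr)&\text{for the calibrated incumbent}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Fix a round and drop the subscript $t$. Put $a=m-1\in(0,1]$ and
\[
\Xi=\beta^me+T^{1/m}w^2+BC^me^2 .
\]
It suffices to prove $r\lesssim B\,\Xi$. Eq.~\eqref{eq:pathwise} then follows from Eqs.~\eqref{eq:basic} and~\eqref{eq:sums}, and the bounds in expectation follow from $\E\beta^m\le(\E\beta^2)^{m/2}$.

Since $r\le2B$, we are done whenever $\Xi\gtrsim1$. Lemma~\ref{lem:round}(c) and Eq.~\eqref{eq:Dm} give
\begin{equation}
1\wedge g\lesssim T^{1/m}w^2 .
\label{eq:gbound}
\end{equation}
We may therefore assume that $g\le1$ and $\beta^me\le1$.

\emph{Step 1: the largest standard deviation.} Choose $\bar x$ with $\sigma(\bar x)=s$. By Eq.~\eqref{eq:error},
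\[
M-\mu(\bar x)=g+\mu(x_t)-\mu(\bar x)\le3B+2\beta s+2Cs^2 .
\]
Thus $e\ge\alpha(\bar x)\ge s\,\psi(3B/s+2\beta+2Cs)$. Since $\beta\ge1$, the tail assumption implies
\[
s\lesssim e\,\max\{B/s,\ \beta,\ Cs\}^a .
\]
There are three cases.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item If the maximum is $B/s$, then $s^m\lesssim B^ae\le Be$.
\item If it is $\beta$, then $s^m\lesssim e^m\beta^{am}=e(\beta^me)^a\le e$.
\item If it is $Cs$, then $Cs\ge B/s\ge1/s$, so $s\ge C^{-1/2}$. Since $a\le1$, we obtain $C^{-(1-a)/2}\le s^{1-a}\lesssim eC^a$. This gives $C^me^2\gtrsim1$, and hence $\Xi\gtrsim1$.
\end{itemize}
It remains to treat the case $s^m\lesssim Be$.

\emph{Step 2: the regret.} In that case
\[
b^me\le2(\beta^m+C^ms^m)\,e\lesssim\beta^me+BC^me^2\le\Xi .
\]
Lemma~\ref{lem:round}(b) now gives $(f^*-M)_+\lesssim b^me\lesssim\Xi$. For the last term of Eq.~\eqref{eq:split}, Young's inequality gives $bw\le b^me+(we^{-1/m})^{m/a}$. As $m/a\ge2$, we have $1\wedge u^{m/a}\le u^2$ for every $u\ge0$. Using $e\ge T^{-1/2}$,
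\[
1\wedge bw\le b^me+w^2e^{-2/m}\le b^me+T^{1/m}w^2\lesssim\Xi .
\]
Together with Eq.~\eqref{eq:gbound}, this bounds all three terms of Eq.~\eqref{eq:split}.
\end{proof}

The squared exponential kernel on $[0,1]^d$ has $\gamma_T=O(\log^{d+1}T)$ \cite{srinivas}. For this kernel, the closed-form rule in Eq.~\eqref{eq:t2} has expected regret $O(\sqrt T+C^2)$ up to logarithmic factors.

Because Eq.~\eqref{eq:pathwise} holds path by path, it also applies to noise of infinite variance.

\begin{corollary}[Infinite variance]
\label{cor:infinite}
Let $C=0$ and $\gamma_T=T^{o(1)}$. Replace the variance bound in Eq.~\eqref{eq:model} by $\E[|\varepsilon_t|^p\mid\calF_{t-1}]\le v$ for some $p\in(1,2)$. If $Z$ has tail index $m\in(1,2]$ with $m<1/(2-p)$, then $\E R_T=O(T^{1-\eta})$ for some $\eta>0$.
\end{corollary}

\begin{proof}
The condition on $m$ allows us to choose $\theta$ with $\frac{m-1}{m(p-1)}<\theta<\frac1{m(2-p)}$. Put $L=T^\theta$. Let $\varepsilon_t'$ be $\varepsilon_t\mathbf 1\{|\varepsilon_t|\le L\}$ minus its conditional mean. Its conditional variance is at most $vL^{2-p}$.

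Regard $\varepsilon_t-\varepsilon_t'$ as a corruption. Its realized total magnitude $C'$ satisfies $\E C'\le2vTL^{1-p}$. Apply Eq.~\eqref{eq:pathwise} with $\varepsilon'$ and $C'$, and use $R_T\le2BT$ and $T\wedge(C')^m\le T^{1-1/m}C'$. This gives
\[
\E R_T\le T^{o(1)}\bigl(T^{1/2+\theta m(2-p)/2}+T^{1/m}+T^{2-1/m-\theta(p-1)}\bigr).
\]
All three exponents are below one.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We use the identity kernel on a finite set unless stated otherwise. A point observed $n$ times, with observations summing to $Y$, then has $\mu=Y/(n+1)$ and $\sigma=(n+1)^{-1/2}$. On $\calX=\{0,1\}$ we have $\gamma_T\le\log(1+T)$, and we write $f=(f(0),f(1))$.

To model impulsive noise, let $P_L$ be the law that takes the value $-L$ with probability $1/(1+L^2)$ and the value $1/L$ otherwise. It has mean zero and variance one.

\subsection{The Choice of Tail}

\begin{theorem}[The distortion is unavoidable]
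\label{thm:lower}
For every predictive law and every $T\ge\psi(1)^{-2}$, there is an instance on $\{0,1\}$ with $B=2$, $v=1$ and $C=0$ on which EI with the mean incumbent satisfies
\[
\E R_T\ge\tfrac1{68}D_T\sqrt T-2 .
\]
\end{theorem}

\begin{proof}
Fix $z\in[1,z_T]$, so that $z\le\psi(z)\sqrt T$. We give one instance for each term in the definition of $D_T$. In both, $f(0)=0$ and point $0$ is observed without noise, so $\mu_t(0)=0$.

\textbf{Clean.} Let $\Delta=\sqrt{2/T}\,z/\psi(z)\le\sqrt2$ and $f=(0,-\Delta)$, with no noise. Then $M_t=0$ and $\mu_t(1)\ge-\Delta$.

If point $0$ is queried fewer than $T/2$ times, the regret is at least $\Delta T/2\ge z\psi(z)\sqrt{T/2}$. Otherwise, at the last query of point $0$,
\[
\sigma_t(1)\,\psi\bigl(\Delta/\sigma_t(1)\bigr)\le\alpha_t(1)\le\alpha_t(0)\le\sqrt{2/T}=\frac\Delta z\,\psi(z).
\]
The map $\sigma\mapsto\sigma\psi(\Delta/\sigma)$ is strictly increasing, so $\sigma_t(1)\le\Delta/z$. Point $1$ has therefore been queried at least $z^2/\Delta^2-1$ times. In either case,
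\begin{equation}
R_T\ge z\psi(z)\sqrt{T/2}-\sqrt2 .
\label{eq:lowclean}
\end{equation}

\textbf{Impulsive.} If $\psi(z)^2>1/2$, then $1/(z\psi(z))\le2z\psi(z)$ and Eq.~\eqref{eq:lowclean} suffices. Otherwise put
\[
n=\lfloor T\psi(z)^2\rfloor,\qquad\Delta=z/\sqrt n,\qquad L=4z\sqrt n .
\]
Then $z^2/2\le n\le T/2$ and $\Delta\le\sqrt2$. Let $f=(0,\Delta)$, and draw in advance an i.i.d.\ sequence from $P_L$ as the noise at point $1$.

Since $n/(1+L^2)\ge1/(17z^2)$, the first $n$ draws contain $-L$ with probability at least $1/(34z^2)$. On this event, the first $n$ observations of point $1$ sum to at most
\[
n\Delta+n/L-L\le-\tfrac{11}4z\sqrt n\le-z\sqrt{n+1}.
\]
Once that point has been queried $n$ times, we thus have $M_t=0$ and, for $t\le T$,
\[
\alpha_t(1)\le\frac{\psi(z)}{\sqrt{n+1}}<\frac1{\sqrt T}\le\alpha_t(0).
\]
So point $1$ is queried at most $n\le T/2$ times, and
\[
\E R_T\ge\frac{\Delta T}{68z^2}\ge\frac{\sqrt T}{68\,z\psi(z)} .
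\]
Choosing the $z$ that attains $D_T$ completes the proof.
\end{proof}

\begin{corollary}[Exact exponents]
\label{cor:exact}
Fix a sequence $\Gamma_T=T^{o(1)}$ with $\Gamma_T\ge\log(1+T)$. Let $\mathcal R_T$ be the supremum of the expected regret of EI with the mean incumbent, over all kernels with $\gamma_T\le\Gamma_T$ and all instances with $B=2$, $v=1$ and $C=0$. Then $\mathcal R_T=D_TT^{1/2+o(1)}$. In particular:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item tail index $m$ gives $\mathcal R_T=T^{\max\{1/m,\,1-1/m\}+o(1)}$;
\item every $q$-exponential predictive gives $\mathcal R_T=\Omega\bigl(T/(\log T)^{2/q}\bigr)$;
\item $\mathcal R_T=T^{1/2+o(1)}$ if and only if $\psi(z)=z^{-1+o(1)}$ as $z\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim combines Theorems~\ref{thm:upper} and~\ref{thm:lower}, and (a) follows from Eq.~\eqref{eq:Dm}. For (b), Eq.~\eqref{eq:qtail} gives $z_T=O((\log T)^{1/q})$, while $D_T\ge1/(z_T\psi(z_T))=\sqrt T/z_T^2$.

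For (c), if $\psi(z)=z^{-1+o(1)}$, then $D_T=T^{o(1)}$ because $z_T\le\sqrt T$. Conversely, if $D_T=T^{o(1)}$, then $z_T^2=z_T\psi(z_T)\sqrt T=T^{1/2+o(1)}$. For $z\in[z_{T-1},z_T]$ this gives $z\psi(z)=T^{o(1)}=z^{o(1)}$.
\end{proof}

\begin{remark}[What $q$-EI does guarantee]
Part (b) is caused by rare outliers. For a $q$-exponential predictive, $z\psi(z)$ is bounded. With $C=0$, Lemma~\ref{lem:round} and Eq.~\eqref{eq:split} then give $R_T\lesssim B\bigl(\sqrt{\gamma_TT}\,\beta/\psi(\beta)+\gamma_T\sqrt T\bigr)$. By Markov's inequality, $\beta^2=O(\gamma_T)$ at any fixed confidence level. At that level, Eq.~\eqref{eq:qtail} gives $R_T\le T^{1/2+o(1)}$ whenever $\gamma_T^{q/2}=o(\log T)$. For the squared exponential kernel, $q<2/(d+1)$ suffices.
\end{remark}

Widening a confidence bound cannot replace the shape of the tail.

\begin{proposition}[No UCB width attains $\sqrt T$]
\label{prop:ucb}
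Let $x_t$ maximize $\mu_t+\rho_t\sigma_t$ for a deterministic, positive, nondecreasing sequence $\rho_t$. On $\{0,1\}$ with $B=v=1$ and $C=0$, the worst-case expected regret is $\Omega(T^{2/3})$. If $\rho_t=O((\log t)^{1/q})$, it is $\Omega(T/(\log T)^{2/q})$.
\end{proposition}

\begin{proof}
Let $\rho=\rho_{\lfloor T/2\rfloor}$.

\textbf{Clean.} Take $f=(0,-\Delta)$ with $\Delta=1\wedge(\rho/\sqrt T)$ and no noise. Suppose point $1$ is queried fewer than $T/9-1$ times. The last query of point $0$ then occurs at a time $t>T/2$ with $\sigma_t(0)\le1.1/\sqrt T$ and $\sigma_t(1)\ge3/\sqrt T$. Point $1$ has the larger index at that time, a contradiction. Hence $R_T\ge\Delta(T/9-1)$.

\textbf{Impulsive.} Take $f=(0,1)$, with noise $P_L$ at point $1$ only and $L=1+2\rho$. If the first draw is $-L$, then point $1$ has mean $-\rho$ and standard deviation $1/\sqrt2$. Its index stays negative through round $\lfloor T/2\rfloor$, while that of point $0$ is positive. Hence $\E R_T\ge(\lfloor T/2\rfloor-1)/(1+L^2)$.

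The impulsive instance proves the second claim, and also the first when $\rho\le T^{1/6}$. The clean instance covers $\rho>T^{1/6}$.
\end{proof}

This is compatible with the $q$-UCB bound of \cite{source}, which assumes valid predictive tail probabilities.

\subsection{The Cost of Corruption}

\begin{proposition}[A single outlier]
\label{prop:outlier}
Consider EI on $\{0,1\}$ with any predictive law, $B=1$ and no noise.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item With the mean incumbent, one corruption of size $C\ge1$ can force $R_T\ge\min\bigl\{T,\ 2\psi\bigl((C-1)/\sqrt2\bigr)^{-2}\bigr\}-2$.
\item With the incumbent $\max_{i<t}y_i$ and one fixed initial query, one corruption of size one can force $R_T\ge(T-4)/5$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $f=(0,1)$ and subtract $C$ from the first observation of point $1$. Until that point is queried again, $\alpha_t(1)=\psi((C-1)/\sqrt2)/\sqrt2$ and $\alpha_t(0)\ge t^{-1/2}$. A second query therefore requires $t\ge2\psi((C-1)/\sqrt2)^{-2}$.

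(b) Label the initial query $0$, take $f=(1,0)$, and add one to the first observation. From then on $M_t=2$, $\mu_t(0)=1$ and $\mu_t(1)=0$. By Eq.~\eqref{eq:ei}, point $0$ can be chosen only when $\sigma_t(1)\le2\sigma_t(0)$. The final query counts thus satisfy $N_1+1\ge N_0/4$, and $R_T=N_1$.
\end{proof}

By (a), a $q$-exponential predictive can need $\exp(\Omega(C^q))$ rounds to recover, and tail index $m>2$ can need $\Omega(C^{2m-2})$. For $m\le2$, the cost $C^m$ in Theorem~\ref{thm:corrupt} cannot be improved by changing the algorithm. The proof is the standard argument of hiding a rarely queried arm \cite{bog21,he}, applied at an intermediate time.

\begin{theorem}[Optimality among all algorithms]
\label{thm:frontier}
Let $\calX=\{0,\dots,J\}$ with $J\ge8$, and fix an i.i.d.\ noise law. Let $f_0$ be the indicator of point $0$. Suppose a possibly randomized algorithm satisfies $\E R_t\le AJt^{1/m}$ for all $t\le T$ on $f_0$ without corruption. For every $C>0$, there are an objective of norm $\sqrt5$ and an adversary with budget $C$ such that
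\[
\E R_T\ge\tfrac18\min\bigl\{T,\ \lfloor(C/(4A))^m\rfloor\bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\tau$ be the minimum in the display, and let $N_j$ count the queries of point $j$ in the first $\tau$ rounds on $f_0$. Since $R_\tau=\sum_{j\ge1}N_j\le\tau$, some $j\ge1$ satisfies
\[
\E N_j\le\min\{A\tau^{1/m},\tau/J\}\le\min\{C/4,\tau/8\}.
\]
By Markov's inequality, $N_j\le\min\{C/2,\tau/2\}$ with probability at least $1/4$.

Now raise the objective at $j$ to $2$, and let the adversary subtract $2$ from the first $\lfloor C/2\rfloor$ observations there. Couple the noise and the internal randomness of the two runs. On the event above, the runs agree for $\tau$ rounds. At least $\tau/2$ of these rounds avoid $j$, and each costs at least one.
\end{proof}

Here $\gamma_T\le J\log(1+T)$. An algorithm with uncorrupted regret $O(\gamma_tt^{1/m})$ at all times therefore satisfies the hypothesis with $A=O(\log T)$. It must pay $\min\{T,C^m\}$ up to logarithmic factors, which matches calibrated EI.

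At $m=2$, the uncorrupted term $\gamma_T\sqrt T$ is also optimal up to a logarithm in the worst case over kernels. The linear kernel on the unit sphere of $\mathbb R^d$ has $\gamma_T=O(d\log T)$. With standard Gaussian noise, $B=1$ and $T\ge d^2$, its minimax regret is $\Omega(d\sqrt T)$ \cite[Theorem~24.2]{lattimore}.

\begin{remark}[The squared exponential kernel]
The exponent $m$ is also necessary for the squared exponential kernel on $[0,1]^d$ with length scale $\ell$. Put $u=\|x\|^2/(2\ell^2)$, $f_0=e^{-u}$ and $h=Lue^{-u}$. Both functions lie in $\calH$, and $0\le h\le L(1-f_0)$. Fix $L$ so that $\max(f_0+h)\ge2$.

Suppose $\E R_t\le At^{1/m}$ on $f_0$ for $t\le T$, and let $\tau=\min\{T,\lfloor(C/(2AL))^m\rfloor\}$. With probability at least $1/2$, we have $\sum_{t\le\tau}h(x_t)\le2AL\tau^{1/m}\le C$. On that event, an adversary who subtracts $h$ while its budget lasts reproduces the same run on $f_0+h$. The regret there is at least $\tau-2AL\tau^{1/m}$.
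\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For RKHS objectives and fixed hyperparameters, changing the predictive tail is enough to make EI with a posterior-based incumbent robust to finite-variance noise and to corruption of unknown total magnitude. Among polynomial tails, only index two attains $\sqrt T$ regret with the mean incumbent, up to powers of $\gamma_T$. Heavier tails exchange uncorrupted regret for faster recovery, with optimal exponents. This supports the Student-$t_2$ rule in Eq.~\eqref{eq:t2} as a default.

Three limitations remain. Our bounds are not minimax for Mat\'ern-$\nu$ kernels: with $\gamma_T$ of order $T^{d/(2\nu+d)}$, the $t_2$ bound is sublinear only for $\nu>d$ with the mean incumbent and for $\nu>d/2$ with the calibrated one. Corollary~\ref{cor:infinite} is not claimed to be sharp, and it excludes Cauchy noise. Finally, we do not analyze kernels that are refitted during the run.

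\end{document}
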